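# Nonexistence of Nash equilibrium under weakly dependent elliptical joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Nguyen, Lisser and Singh proved, under a tail condition, that a concave game with elliptical joint chance constraints has a Nash equilibrium at all high confidence levels if each player's constraints are linked by a fixed Archimedean copula. We study what remains without this copula hypothesis. For two planar spherical rows with a smooth positive density, such as normal or t rows, we construct a joint density within a factor 1 ± δ of the independent one. Under this law, at every confidence level in [1/2, 1), a generic two-player concave game with binding constraints has no pure equilibrium. Moreover, one game whose marginal payoffs are Hölder continuous of every exponent below 1 has no equilibrium for almost every level and almost every linear perturbation of size at most 1. The exponent cannot reach 1. If the players interact through linear terms with Lipschitz coefficients, then for any dependence and in any fixed dimension the fraction of perturbations without equilibrium is O(ρ²), where ρ is the radius of the feasible set. For a normalized planar game with standard normal rows, the worst fraction is (1 + o(1))/log(1/(1 − α)) as the level α tends to 1, and our law attains it asymptotically.

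**Keywords** Chance-constrained game · Elliptical distribution · Nash equilibrium · Weak dependence · Generic nonexistence

**Mathematics Subject Classification** 90C15 · 91A10 · 52A10

## 1 Introduction

The existence theorem of Nash [14] and its extensions by Debreu [3] and Fan [4] rest on convexity. Convexity is in doubt when a player must satisfy several random linear inequalities simultaneously with a prescribed probability. Peng, Singh and Lisser [17] obtained an equilibrium of such a chance-constrained game (CCG) for independent normal rows, and Peng et al. [18] treated mixtures. Nguyen, Lisser and Singh [16] allowed dependent elliptical rows. They require the copula of each player's constraints to be Archimedean and the same for all strategies.

These theorems use the convexity of the feasible set at high confidence levels. Henrion and Strugarek [6] proved this property for independent normal rows. It was sharpened by Minoux and Zorgati [11] and extended by van Ackooij and Malick [21] and Laguel et al. [9]. Nguyen, Lisser and Liu [15] let the parameter of a Gumbel–Hougaard copula vary with the decision. Zhang and Lisser [22] extended that result and obtained best thresholds for the underlying concavity argument.

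All these works give sufficient conditions. They do not say whether equilibria persist when the copula is only close to a fixed one, or how often they exist for an arbitrary dependence. A failure of convexity would not settle either question, since a game on nonconvex sets may well have an equilibrium. The results of Azrieli and Shmaya [1] and Liu, Oudjane and Wan [10] for nonconvex games with weak interaction concern approximate equilibria.

In this paper, we construct a dependence between two planar spherical rows whose copula densities all lie in [1 − δ, 1 + δ]. We prove the following.

1. Under this law, at every level in [1/2, 1), the games without equilibrium are open and dense among two-player concave games with binding constraints (Theorem 3.1).
2. Nonexistence can also have full measure. For any modulus of continuity weaker than Lipschitz, the law can be chosen so that a game with marginal payoffs of that modulus has no equilibrium for almost every level and almost every linear term of size above δ (Theorem 3.2).
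3. If the players interact through linear terms with Lipschitz coefficients, nonexistence is rare at high levels for every dependence between unbounded elliptical rows (Theorem 4.1). Our law attains the worst order for planar t rows, and the worst leading constant for planar normal rows (Theorem 4.2).

Our feasible sets touch the boundary of their convex hull only on a null set, as do the rough curves studied by Sinai [20]. The proof of Theorem 3.2 is a critical branching argument, of the kind used for projections of random Cantor sets [19]. The upper bound combines Minty's parametrization [12], which resembles the Kohlberg–Mertens parametrization of equilibria [8], with a Steiner-type formula for convex functions [2].

Section 2 describes the model. Section 3 contains the construction and the nonexistence theorems. Section 4 gives the matching bounds, and Section 5 concludes. Three lemmas are proved in the appendices.

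## 2 The model and preliminary results

### 2.1 Chance-constrained game

Player $i\in\{1,\dots,n\}$ has a convex compact set $S^i\subset\mathbb R^{d_i}$, a random matrix $V^i$ with elliptical rows, and a deterministic vector $D^i$. The feasible set
$$S^i_{\alpha_i}=\{x^i\in S^i:\ \mathbb P(V^ix^i\le D^i)\ge\alpha_i\}$$
is assumed nonempty. It is compact because the probability is upper semicontinuous. Put $S=\prod_iS^i$, $S_\alpha=\prod_iS^i_{\alpha_i}$ and $d=\sum_id_i$. A profile $x\in S_\alpha$ is a *Nash equilibrium* if each $x^i$ maximizes the expected payoff $p_i(\cdot,x^{-i})$ over $S^i_{\alpha_i}$. As in [16], equilibria are pure.

**Assumption 1.** Each $p_i$ is continuous on $S$ and concave in $x^i$.

**Assumption 2.** For each $i$, the copula of $V^ix^i$ is the same for all $x^i\ne0$. It is strictly Archimedean with a 4-monotonic inverse generator.

Under these assumptions and a decay condition on the marginal densities, Theorem 3.1 of [16] gives an equilibrium whenever every $\alpha_i$ exceeds an explicit threshold. For centered normal rows the threshold is $\Phi(\sqrt2)\approx0.921$.

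To measure how often equilibria exist, we use payoffs of the form
$$p_i(x)=q_i(x^i)+\langle c^i+G_i(x^{-i}),\,x^i\rangle,\tag{1}$$
with $q_i$ and $G_i$ continuous. The vectors $c^i$ are parameters known to all players.

**Definition 2.1** The *failure probability* $\Pi$ is the probability that the CCG with payoffs (1) has no Nash equilibrium when the $c^i$ are independent and uniform on the unit balls of $\mathbb R^{d_i}$.

**Definition 2.2** Let $g$ be a spherical density on $\mathbb R^2$, positive and $C^\infty$ away from the origin. Suppose that its marginal distribution function $F$ is $C^\infty$ with $F'>0$ on $(0,\infty)$. Let $t_0=F^{-1}(2/3)$ and $\mathbb D=\{x\in\mathbb R^2:|x|\le1/t_0\}$. The *planar model* has two players. Each has $S^i=\mathbb D$, $D^i=(1,1)^T$, and two rows with density $g$.

The normal, t and Laplace laws are admissible. With independent rows the feasible sets of the planar model are discs, so every game satisfying Assumption 1 has an equilibrium.

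### 2.2 Basic concepts and known results

**Definition 2.3** A *non-Lipschitz modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\to0$.

An example is $\omega(h)=h\log(e+1/h)$. A function on $\mathbb D$ with this modulus is Hölder continuous of every exponent below 1.

**Proposition 2.1** ([12, 13]) *Let $h:\mathbb R^k\to\mathbb R$ be convex. Every $w$ has a unique decomposition $w=u(w)+x(w)$ with $x(w)\in\partial h(u(w))$. The maps $u$ and $x$ are 1-Lipschitz gradients of convex functions. Hence their derivatives are symmetric and positive semidefinite almost everywhere.*

**Proposition 2.2** (Area formula, [5, 3.2.5]) *Let $T:\mathbb R^k\to\mathbb R^l$, $k\le l$, be Lipschitz with Jacobian $JT$. For measurable $\varphi\ge0$,*
$$\int\varphi\,JT\,dw=\int\sum_{w\in T^{-1}(z)}\varphi(w)\,d\mathcal H^k(z).$$

**Proposition 2.3** (Stationary phase, [7, Theorem 7.7.5]) *Let $\psi\in C^\infty(\mathbb R)$ be real with a single critical point $y_0$, and let $\psi''(y_0)>0$. As $m\to\infty$,*
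$$\int\varphi(y)e^{\mathrm im\psi(y)}dy=\sqrt{\frac{2\pi}{m\psi''(y_0)}}\;e^{\mathrm i(m\psi(y_0)+\pi/4)}\varphi(y_0)+O(m^{-3/2}),$$
*uniformly over smooth $\varphi$ supported in a fixed compact set and bounded in $C^4$.*

## 3 Nonexistence of Nash equilibrium

We work in the planar model. Fix $\delta\in(0,1/2)$ and a non-Lipschitz modulus $\omega$. Choose a continuous radial function $b$ with $|b|\le1$ and $\int bg=0$ that equals a constant $b_0>0$ on $\{|v|\ge t_0\}$. The two rows of each player will have the joint density
$$g(v)\,g(v')\,[1+a(v)b(v')],\tag{2}$$
where $a$ is continuous, $|a|\le\delta$ and $\int ag=0$. Both marginals of (2) equal $g$. For every $x\neq0$, the copula of $Vx$ has a density with values in $[1-\delta,1+\delta]$.

For $x\in\mathbb D\setminus\{0\}$ and $t=1/|x|$, the probability that both constraints hold is $P=P_0+W[a]$, where
$$P_0(x)=F(t)^2,\qquad W[a](x)=b_0(1-F(t))\int_{\langle v,x\rangle>1}a(v)g(v)\,dv .$$
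Define the spiral coordinate and the annuli
$$\sigma(x)=\arg x-\log|x|\in\mathbb R/2\pi\mathbb Z,\qquad \mathbb D_j=\{x:\ t_0\le1/|x|\le(j+1)t_0\}.$$
The first lemma shows that a very small change of the density can change the curvature of $P$ by a fixed amount.

**Lemma 3.1** *For each $j\ge1$ there are a constant $C_j\ge1$ and smooth functions $a_{j,m}$, $m\ge1$, with the following properties.*

1. *$\int a_{j,m}g=0$ and $|a_{j,m}|\le C_jm^{-1/2}$.*
2. *$W[a_{j,m}]$ is smooth, vanishes on a neighbourhood of $0$ independent of $m$, and satisfies $|W[a_{j,m}]|+|\nabla W[a_{j,m}]|\le C_j/m$ on $\mathbb D$.*
3. *$m^2W[a_{j,m}]-\cos(m\sigma)\to0$ uniformly on $\mathbb D_j$ as $m\to\infty$.*

*Proof.* See Appendix A. □

We build $a$ by induction, starting from $m_0=1$. Given $P_{j-1}$, put
$$M_j=j\Big(1+\max_{\mathbb D_j}\|\nabla^2P_{j-1}\|\Big).$$
For an integer $m_j>2m_{j-1}$, set
$$a_j=M_ja_{j,m_j},\qquad W_j=W[a_j],\qquad P_j=P_{j-1}+W_j,\qquad \varepsilon_j=\frac{jC_jM_j}{m_j}.$$
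By Lemma 3.1, and since $m\,\omega(1/m)\to\infty$, we can take $m_j$ so large that
$$|a_j|\le2^{-j}\delta,\qquad |\nabla W_j|\le2^{-j-2}|\nabla P_0|\ \text{ on }\mathbb D\setminus\{0\},\tag{3}$$
$$|m_j^2W_j-M_j\cos(m_j\sigma)|\le1\ \text{ on }\mathbb D_j,\tag{4}$$
$$\varepsilon_j\le2^{-j}m_{j-1}^{-2},\qquad j\varepsilon_j\le2^{-j}\omega(1/m_j).\tag{5}$$
We call (2) with $a=\sum_ja_j$ the *spiral law*. By (5),
$$\sum_{l>j}\big(|W_l|+|\nabla W_l|\big)\le\sum_{l>j}\varepsilon_l\le2^{-j}m_j^{-2}.\tag{6}$$

For $\alpha\in[1/2,1)$, write $A_\alpha=\{x\in\mathbb D:P(x)\ge\alpha\}$. By (3), $P$ is $C^1$ away from $0$ and $|\nabla P-\nabla P_0|\le|\nabla P_0|/4$. Thus $P$ decreases strictly along rays. It tends to 1 at the origin and is at most $(4+\delta)/9<1/2$ on $\partial\mathbb D$.

It follows that $\partial A_\alpha=\{P=\alpha\}$ is a closed $C^1$ curve in the interior of $\mathbb D$, depending continuously on $\alpha$. In polar coordinates it has the form $|x|=e^{-s(\theta)}$ with $|s'|\le1/3$. Since $\sigma=\theta+s(\theta)$, the map $\sigma$ is a $C^1$ diffeomorphism of the curve onto $\mathbb R/2\pi\mathbb Z$. Its derivative with respect to arc length is bounded above and away from zero, locally uniformly in $\alpha$.

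Let $\tau$ and $\nu$ be the unit tangent and the outer unit normal of $\partial A_\alpha$. The *$j$-arcs* are the $m_j$ disjoint closed arcs of $\partial A_\alpha$ on which $\cos(m_j\sigma)\ge-1/2$. For $\beta\ge0$, define
$$Z_\alpha^\beta=\{x\in\partial A_\alpha:\ P(x+h\tau(x))\le\alpha+\beta h^2\text{ whenever }x+h\tau(x)\in\mathbb D\}.$$
The *contact set* is $Z_\alpha=A_\alpha\cap\partial(\operatorname{conv}A_\alpha)$. At a contact point the tangent line supports $A_\alpha$, so $Z_\alpha\subset Z^0_\alpha$.

**Lemma 3.2** *Let $\bar\alpha<1$ and $\beta\ge0$. There are $C$ and $j_0$ such that, for $\alpha\in[1/2,\bar\alpha]$ and $j\ge j_0$:*

1. *$\nu$ varies by at most $C\varepsilon_j/j$ on each $j$-arc;*
2. *$Z_\alpha^\beta$ is contained in the union of the $j$-arcs.*

*Moreover, $Z^\beta_\alpha$ has length zero.*

*Proof.* See Appendix B. □

In the rest of this section we write $(x,y)$ for $(x^1,x^2)$, and $A_i$, $Z_i$ for $A_{\alpha_i}$, $Z_{\alpha_i}$. We say that *the constraints bind* if
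$$\max_{A_i}p_i(\cdot,z)<\max_{\mathbb D}p_i(\cdot,z)\tag{7}$$
for $i=1,2$ and every feasible strategy $z$ of the opponent. This is an open condition on the payoffs. The sets $A_\alpha$ shrink to $\{0\}$ as $\alpha\to1$. Hence (7) holds at all high levels unless $0$ maximizes one of the functions $p_i(\cdot,0)$ over $\mathbb D$.

**Theorem 3.1** *Consider the planar model with the spiral law, and let $\alpha\in[1/2,1)^2$. Among the payoffs that satisfy Assumption 1 and for which the constraints bind, those without a Nash equilibrium form an open and dense set in the uniform norm.*

*Proof.* By compactness, the payoffs with an equilibrium form a closed set. To prove density, we may assume that the $p_i$ are smooth, after a small dilation and a mollification. Let $L$ bound their Hessians, and let $\gamma>0$ be a lower bound for the gap in (7).

**Step 1: Location of best responses.** Let $\mathcal F_i$ be the class of concave $C^2$ functions $f$ on $\mathbb D$ with $\|\nabla^2f\|\le L$ and $\max_{\mathbb D}f-\max_{A_i}f\ge\gamma/2$. Let $x$ maximize $f\in\mathcal F_i$ over $A_i$. Concavity gives $|\nabla f(x)|\ge\gamma/(2\operatorname{diam}\mathbb D)$. So $x\in\partial A_i$, and $\nabla f(x)$ is a positive multiple of $\nu(x)$.

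By Taylor's formula, $f(x+h\tau+Ch^2\nu)>f(x)$ for a large constant $C$ and all small $h\ne0$, uniformly in $f$. These points are therefore infeasible. Since $P$ is Lipschitz near $\partial A_i$ and $P\le1$, we get $x\in Z^\beta_{\alpha_i}$ with $\beta$ independent of $f$. Fix a large $j$. By Lemma 3.2, all such maximizers lie in the $j$-arcs.

**Step 2: Creating ties.** For each $j$-arc $J$ of $\partial A_2$, pick $z_J\in J$. We claim that there is an arbitrarily small vector $e$ such that $f^1_J=p_1(\cdot,z_J)+\langle e,\cdot\rangle$ has at least two maximizers on $A_1$, all in a single $j$-arc $I(J)$.

The maximal value is convex in $e$, so the maximizer is unique for almost every $e$. Take a small $e_0$ with this property. For $e$ in a small ball around $e_0$, all maximizers lie in one arc. If the maximizer were unique throughout the ball, it would be a continuous function of $e$ with values in the totally disconnected set $Z^\beta_{\alpha_1}$. It would then be a constant $x$. But $\nabla_xp_1(x,z_J)+e$ cannot be parallel to $\nu(x)$ for all $e$ in a ball. This proves the claim.

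The set of maximizers of $f_J^1$ has length zero, and so does its projection on the line through two of its points. Hence some affine function $\ell^1_J$ takes both signs on this set and has no zero on it. It follows that
$$x\text{ maximizes }f^1_J+\lambda\ell^1_J\text{ over }A_1\quad\Longrightarrow\quad\ell^1_J(x)\ne0\ \text{ and }\ \lambda\ell_J^1(x)\ge0.\tag{8}$$
This is clear for $\lambda=0$. For $\lambda\ne0$, compare $x$ with a maximizer $x_0$ of $f^1_J$ for which $\lambda\ell^1_J(x_0)>0$.

Define $f^2_I$, $J(I)$ and $\ell^2_I$ in the same way for each $j$-arc $I$ of $\partial A_1$.

**Step 3: Matching pennies on the ties.** Take continuous functions $\varphi_J:\mathbb D\to[0,1]$, equal to 1 on $J$, with disjoint supports of diameter $O(1/m_j)$. Put
$$\tilde p_1(x,y)=\Big(1-\sum_J\varphi_J(y)\Big)p_1(x,y)+\sum_J\varphi_J(y)\big[f^1_J(x)+\eta\,\ell^1_J(x)\,\ell^2_{I(J)}(y)\big].$$
Define $\tilde p_2$ symmetrically, with the bracket $f^2_I(y)-\eta\,\ell^1_{J(I)}(x)\,\ell^2_I(y)$.

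These payoffs satisfy Assumption 1. They are arbitrarily close to $p_1,p_2$ if we take $j$ large, then the vectors $e$ small, and then $\eta>0$ small. In that case $\tilde p_i(\cdot,z)\in\mathcal F_i$ for every feasible $z$. For small $\eta$, every best response to a point of $J$ lies in $I(J)$, and every best response to a point of $I$ lies in $J(I)$.

Suppose that $(x,y)$ is an equilibrium. By Step 1, $x\in I$ and $y\in J$ for some $j$-arcs, so $I=I(J)$ and $J=J(I)$. By (8) and its analogue for player 2, the product $\ell^1_J(x)\ell^2_I(y)$ is nonzero, nonnegative and nonpositive. This is impossible. □

An open dense set can have small measure. To obtain nonexistence almost everywhere, we need a lemma on random maps.

**Lemma 3.3** *Let $\mathcal I,\mathcal J$ be finite sets, and let $f_1:\mathcal J\to\mathcal I$ and $f_2:\mathcal I\to\mathcal J$ be independent random maps. Suppose that the values of each map are independent and identically distributed, with all atoms at most $1/8$. Then, with probability at least $1/15$, no pair $(I,J)$ satisfies $f_1(J)=I$ and $f_2(I)=J$.*

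*Proof.* See Appendix C. □

**Theorem 3.2** *Consider the planar model with the spiral law built from $\delta$ and $\omega$. There are maps $G_1,G_2:\mathbb D\to\mathbb R^2$ with*
$$|G_i|\le\delta,\qquad|G_i(x)-G_i(x')|\le\delta\,\omega(|x-x'|),\tag{9}$$
*such that the following holds for almost every $(c^1,c^2)$ with $|c^1|,|c^2|>\delta$. The set of $\alpha\in[1/2,1)^2$ at which the game*
$$p_1=\langle c^1+G_1(y),x\rangle,\qquad p_2=\langle c^2+G_2(x),y\rangle$$
*has a Nash equilibrium is relatively closed, has measure zero, and contains no rational point.*

*Proof.* **Step 1: A random choice of $G_1,G_2$.** For $l\ge3$, let $\vartheta_l:[0,1]\to[0,1]$ be Lipschitz, equal to 1 on $[0,1-2/l]$ and to 0 on $[1-1/l,1]$. Put $\eta_j=\vartheta_{l(j)}\circ P$. By Lemma 3.2, we can let $l(j)\to\infty$ so slowly that, for all $j$ from some index $j_1$ on:

- $\eta_j$ is $m_j$-Lipschitz and vanishes outside $\mathbb D_j$;
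- $Z_\alpha$ lies in the $j$-arcs for every $\alpha\in[1/2,1-1/l(j)]$.

Let $\Xi^i_j:\mathbb R/2\pi\mathbb Z\to\mathbb R^2$ be constant on each of the $m_j$ intervals where $\cos(m_j\sigma)\ge-1/2$, and affine between them. All the constant values, over all $i$ and $j$, are independent and uniform on the unit disc. Set
$$G_i=\sum_{j\ge j_1}\varepsilon_j\,\eta_j\cdot(\Xi^i_j\circ\sigma).$$
The $j$th term is bounded by $\varepsilon_j$ and has Lipschitz constant $O(jm_j\varepsilon_j)$. Concavity of $\omega$ gives $\min(1,m_jh)\le\omega(h)/\omega(1/m_j)$. By (5), the increments of the $j$th term are therefore $O(2^{-j}\omega(h))$. After increasing $j_1$, every realization satisfies (9).

Fix $\alpha$ and $L>1$, and let $\Omega=\{c:\delta<|c^1|,|c^2|\le L\}$. We show that the set of $c\in\Omega$ with an equilibrium has expected measure zero. Below, $j$ is large, and constants may depend on $\alpha$ and $L$.

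**Step 2: Tiles.** A *$j$-piece* is a nonempty intersection of $Z_i$ with a $j$-arc. Since $m_j>2m_{j-1}$, a $j$-arc meets at most one $l$-arc for each $l<j$. So the $(j+1)$-pieces refine the $j$-pieces. Each $\eta_l$ is constant on $Z_i$, and $Z_i$ lies in the $l$-arcs if that constant is nonzero. Hence the partial sums $G_1^{(j)},G_2^{(j)}$ up to index $j$ are constant on $j$-pieces. Also $\eta_j=1$ on $Z_1\cup Z_2$.

For a piece $I\subset Z_i$, let $\mathcal C(I)$ be the cone of vectors $u$ such that some point of $I$ maximizes $\langle u,\cdot\rangle$ over $A_i$. It is the union of the rays $\mathbb R_+\nu(x)$, $x\in I$.

Contact points have the same cyclic order on $\partial A_i$ and on $\partial(\operatorname{conv}A_i)$. The rest of the latter curve consists of segments joining contact points, and its normal turns monotonically. Hence the cones $\mathcal C(I)$ of the $j$-pieces are closed sectors, possibly rays, which cover the plane and have disjoint interiors. By Lemma 3.2, their angles are $O(\varepsilon_j/j)$.

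For $j$-pieces $I\subset Z_1$ and $J\subset Z_2$, the *$j$-tile* $(I,J)$ is the set of $c$ with
$$c^1+G^{(j)}_1(J)\in\mathcal C(I),\qquad c^2+G^{(j)}_2(I)\in\mathcal C(J).$$
Let $N_j(c)$ count the $j$-tiles containing $c$. Each tile is a translate of $\mathcal C(I)\times\mathcal C(J)$ by two vectors of length at most 1. Therefore
$$\int_\Omega N_j\le B:=\pi^2(L+1)^4.\tag{10}$$

Call $c$ *$j$-exceptional* if some point $c^1+G_1^{(j)}(J)$ or $c^2+G_2^{(j)}(I)$ is within $2^{-j}m_j^{-2}$ of a boundary ray of the sector of some $j$-piece. There are $O(m_j)$ pieces and $O(m_j)$ rays, so the exceptional $c\in\Omega$ have measure $O(2^{-j})$.

Let $c\in\Omega$ be non-exceptional. By (6), adding terms of index above $j$ moves none of these points to another sector. This has two consequences.

(a) If the game has an equilibrium, then $N_j(c)\ge1$. Indeed, $c^i+G_i$ never vanishes, so the equilibrium lies in $Z_1\times Z_2$, and its two pieces define a tile containing $c$.

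(b) If a $(j+1)$-tile $(I',J')$ contains $c$, so does the $j$-tile $(I,J)$ with $I\supset I'$ and $J\supset J'$. We call $(I',J')$ a *child* of $(I,J)$.

**Step 3: Extinction.** Condition on the terms of index at most $j$, and let $c$ be non-exceptional. Among the $j$-tiles $(I,J)$ containing $c$, the piece $I$ determines $J$ and conversely. Different tiles containing $c$ thus have different pieces for both players.

Fix one such tile. For a $(j+1)$-piece $J'\subset J$, let $f_1(J')$ be the almost surely unique $(j+1)$-piece $I'\subset I$ whose sector contains
$$c^1+G_1^{(j)}(J)+\varepsilon_{j+1}\,\Xi^1_{j+1}(\sigma(J')).$$
Define $f_2(I')$ symmetrically. The children of $(I,J)$ are the pairs with $f_1(J')=I'$ and $f_2(I')=J'$.

The displayed points are independent and uniform on one disc of radius $\varepsilon_{j+1}$. Each sector meets this disc within a strip of width $O(\varepsilon_{j+1}/j)$. So the atoms are $O(1/j)$, and Lemma 3.3 applies. Different tiles use disjoint sets of random variables. By (b), the conditional probability that $N_{j+1}(c)=0$ is at least $15^{-N_j(c)}$.

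Let $e_j$ be the expected measure of $\{c\in\Omega:N_j(c)>0\}$. Jensen's inequality and (10) give
$$e_{j+1}\le e_j-\mathbb E\int_{\Omega\cap\{N_j>0\}}15^{-N_j}\,dc+O(2^{-j})\le e_j-e_j15^{-B/e_j}+O(2^{-j}),$$
where $e_j15^{-B/e_j}$ is read as 0 if $e_j=0$. Hence $\sum_je_j15^{-B/e_j}<\infty$, which forces $e_j\to0$. By (a), the expected measure of the set of $c\in\Omega$ with an equilibrium is at most $e_j+O(2^{-j})$. It is therefore zero.

**Step 4: One realization for all levels.** The maps $G_i$ depend continuously on the random values in the product topology, and $A_\alpha$ depends continuously on $\alpha$. So existence of an equilibrium is a closed condition jointly in these values, $\alpha$ and $c$. Let $L\to\infty$ and apply Fubini's theorem, once with Lebesgue measure in $\alpha$ and once with counting measure on the rational $\alpha$. Almost every realization has the required property. □

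**Remark 3.1** Add a constant vector of length 2 to each $G_i$. The resulting game satisfies Assumption 1 and has $\Pi=1$ at almost every level and at every rational level in $[1/2,1)^2$.

## 4 Existence of Nash equilibrium for most Lipschitz payoffs

We return to the general model of Section 2.1 and show that the modulus in Theorem 3.2 cannot be Lipschitz. The next theorem assumes nothing about the dependence between rows, and the $q_i$ need not be concave.

**Theorem 4.1** *Consider an $n$-player CCG with payoffs (1), where $G=(G_1,\dots,G_n):S\to\mathbb R^d$ is $\Lambda$-Lipschitz. Let $\rho=\max\{|x|:x\in S_\alpha\}$. Then*
$$\Pi\le(e\,d\,\Lambda\,\rho)^2.$$

*Proof.* We may assume $0<ed\Lambda\rho<1$. Extend $G$ to $\mathbb R^d$ by composing it with the projection onto $S$. Define
$$h_i(u)=\max\{q_i(x^i)+\langle u,x^i\rangle:\ x^i\in S^i_{\alpha_i}\}.$$
This function is convex, and $\partial h_i(u)$ is the convex hull of the maximizers. By Kakutani's theorem, for each $c$ there is $x\in\operatorname{conv}S_\alpha$ with $x^i\in\partial h_i(u^i)$ for all $i$, where $u=c+G(x)$. If each $h_i$ is differentiable at $u^i$, then $x$ is a Nash equilibrium.

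Let $u^i(w^i)$ and $x^i(w^i)$ be the maps of Proposition 2.1 for $h_i$. Put
$$T(w)=u(w)-G(x(w)),\qquad\Omega=\{w:\ |u^i(w^i)-G_i(0)|\le1+\Lambda\rho\text{ for all }i\}.$$
Let $E$ be the set of $w\in\Omega$ at which some $h_i$ is not differentiable at $u^i(w^i)$. Every $c$ in the product of the unit balls that has no equilibrium belongs to $T(E)$. If $\kappa$ is the volume of that product, the area formula gives
$$\kappa\,\Pi\le\int_E|\det DT|.\tag{11}$$

Almost everywhere, $U=Du$ and $X=Dx=\mathrm{Id}-U$ are block diagonal and positive semidefinite. The matrix $Y=D(G\circ x)$ has zero diagonal blocks, and $|Y\xi|\le\Lambda|X\xi|$ for all $\xi$. Hence $Y=\Gamma X$, where $\Gamma=YX^+$ and $X^+$ is the pseudoinverse. The matrix $\Gamma$ has zero diagonal blocks and $\|\Gamma\|\le\Lambda$. In an orthonormal eigenbasis adapted to the blocks, with eigenvalues $U_k$ and $X_k$,
$$\det DT=\sum_{J\subset\{1,\dots,d\}}(-1)^{|J|}\det\Gamma_{JJ}\prod_{k\in J}X_k\prod_{k\notin J}U_k.\tag{12}$$
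The terms with $|J|=1$ vanish. The term $J=\emptyset$ is $\det U$. It vanishes almost everywhere on $E$ by the area formula, because $u(E)$ is a null set. Since $|\det\Gamma_{JJ}|\le\Lambda^{|J|}$, for every $s\ge\Lambda$ we have
$$|\det DT|\le(\Lambda/s)^2\det(U+sX)\quad\text{almost everywhere on }E.\tag{13}$$

The map $w\mapsto u(w)+sx(w)$ is injective, by monotonicity of the subdifferentials. It sends $\Omega$ into a product of balls of radius $1+\Lambda\rho+s\rho$. Take $s=1/(d\rho)>\Lambda$. Then
$$\int_\Omega\det(U+sX)\le\kappa\,(1+\Lambda\rho+s\rho)^d\le e^2\kappa.\tag{14}$$
The theorem follows from (11), (13) and (14). □

**Remark 4.1** Ellipticity makes $\rho$ small. Suppose that a row of player $i$ has location $\mu$, positive definite scale matrix $\Sigma$, standardized marginal distribution function $F_i$ and right-hand side $D$. Every feasible $x^i$ satisfies $\langle\mu,x^i\rangle+F_i^{-1}(\alpha_i)\sqrt{\langle x^i,\Sigma x^i\rangle}\le D$. So
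$$|x^i|\le\frac{D}{\sqrt{\lambda_{\min}(\Sigma)}\,F_i^{-1}(\alpha_i)-|\mu|}$$
when the denominator is positive. For unbounded rows, Theorem 4.1 gives $\Pi=O\big(\sum_iF_i^{-1}(\alpha_i)^{-2}\big)\to0$ as all $\alpha_i\to1$, uniformly over the dependence.

We finish by computing the worst case in the planar model with $\alpha_1=\alpha_2=\alpha>1/2$. Let $\Pi^*(\alpha)$ be the supremum of $\Pi$ over all joint laws of each player's two rows, and over all payoffs (1) with $q_i=0$, $G_i$ 1-Lipschitz and $G_i(0)=0$. Put
$$r=\frac1{F^{-1}((1+\alpha)/2)},\qquad R=\frac1{F^{-1}(\alpha)}.$$
For any dependence, $2F(t)-1\le P(x)\le F(t)$. Thus every feasible set lies between the centered discs of radii $r$ and $R$.

**Theorem 4.2** *In the planar model, if $R<1$, then*
$$2(1-R)^2r^2\le\Pi^*(\alpha)\le32e^2R^2.$$
*The lower bound holds already for the spiral law and the bilinear game $G_1(y)=y$, $G_2(x)=-x$. If $r/R\to1$ as $\alpha\to1$, then $\Pi^*(\alpha)=(2+o(1))R^2$. In particular,*
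$$\Pi^*(\alpha)=\frac{1+o(1)}{\log\frac1{1-\alpha}}\quad\text{for standard normal rows,}$$
*and $\Pi^*(\alpha)=\Theta\big((1-\alpha)^{2/k}\big)$ for t rows with $k$ degrees of freedom.*

*Proof.* The first upper bound is Theorem 4.1 with $d=4$, $\Lambda=1$ and $\rho^2\le2R^2$. For a planar convex body $K$, let $Q(K)=\int_{\partial K}\tau\tau^T\,d\mathcal H^1$. Its trace is the perimeter of $K$.

**Lower bound.** Let $K=\operatorname{conv}A_\alpha$ for the spiral law. The set $\partial K\setminus A_\alpha$ is a countable union of disjoint open segments $E_k$, with unit tangents $\tau_k$ and outer normals $\nu_k$. By Lemma 3.2, these segments carry the whole length of $\partial K$. Every equilibrium of the bilinear game is a saddle point of $\langle c^1,x\rangle+\langle x,y\rangle-\langle c^2,y\rangle$ on $K\times K$.

Take $k,l$ with $\langle\tau_k,\tau_l\rangle\ne0$. For $x\in E_k$, $y\in E_l$ and $s,s'\in(0,1-R)$, put
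$$c^1=s\nu_k-y,\qquad c^2=s'\nu_l+x.\tag{15}$$
Then $|c^i|\le1$, and $(x,y)$ is a saddle point.

This saddle point is unique. If $(x',y')$ is a saddle point, so is $(x',y)$. Optimality of $x'$ makes $x'-x$ parallel to $\tau_k$. Optimality of $y$, which is interior to $E_l$, gives $\langle x'-x,\tau_l\rangle=0$. So $x'=x$, and similarly $y'=y$. Since $x\notin A_\alpha$, the CCG has no equilibrium.

By uniqueness, the sets of parameters (15) for different pairs $(k,l)$ are disjoint. The affine map (15) has Jacobian $\langle\tau_k,\tau_l\rangle^2$. Hence
$$\pi^2\,\Pi\ge(1-R)^2\sum_{k,l}|E_k||E_l|\langle\tau_k,\tau_l\rangle^2=(1-R)^2\operatorname{tr}\big(Q(K)^2\big).$$
Finally, $\operatorname{tr}(Q^2)\ge(\operatorname{tr}Q)^2/2\ge2\pi^2r^2$.

**Sharp upper bound.** Let $r/R\to1$. Take any admissible laws and payoffs, and let $K_i$ be the convex hulls of the feasible sets. All estimates below are uniform in these choices.

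On $\partial K_i$ we have $\langle x,\nu\rangle\ge r$ and $|x|\le R$, so $x=R\nu+o(R)$. For a unit vector $v$, the divergence theorem gives $\operatorname{area}(K_i)=\int_{\partial K_i}\langle x,v\rangle\langle\nu,v\rangle\,d\mathcal H^1$. Hence $\int_{\partial K_i}\langle\nu,v\rangle^2d\mathcal H^1=(1+o(1))\pi R$, that is,
$$Q(K_i)=\pi R\,(\mathrm{Id}+o(1)).\tag{16}$$

We return to (11) and (12). By (14), the terms with $|J|\ge3$ contribute $O(R^3)$. A term with $|J|=2$ can be nonzero only if $J$ contains one index from each player.

Since $q_i=0$, the map $x^i(w^i)$ is the projection onto $K_i$. In the interior of $K_i$ the block $U_i$ is zero, and these terms vanish. Outside $K_i$, the block $X_i$ has eigenvalue 0 along $u^i$ and an eigenvalue $\chi_i\ge0$ along a unit vector $\tau_i\perp u^i$. The only remaining term has absolute value
$$|\langle\tau_1,z_2\rangle\langle\tau_2,z_1\rangle|\,\chi_1\chi_2,\qquad z_1=\Gamma_{21}\tau_1,\quad z_2=\Gamma_{12}\tau_2.$$
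Here $|z_i|\le1$, and $z_i$ depends only on $w^i$.

Let $\mu_i$ be the measure $\chi_i\,dw^i$ on $\{0<|u^i|\le1+\rho\}$. The map $w^i\mapsto(x^i,|u^i|)$ sends this set onto $\partial K_i\times(0,1+\rho]$ with Jacobian $\chi_i$. It is injective except above the countably many corners of $K_i$. The area formula gives $\int\tau_i\tau_i^Td\mu_i=(1+\rho)Q(K_i)$. By (16),
$$\iint\langle\tau_1,z_2\rangle^2\,d\mu_1\,d\mu_2\le(1+o(1))\,\pi R\cdot2\pi R,$$
and the same holds with the players exchanged. By the Cauchy–Schwarz inequality, the remaining term contributes at most $(2+o(1))\pi^2R^2$ to (11). Since $\kappa=\pi^2$, we obtain $\Pi^*\le(2+o(1))R^2$.

For normal rows, $r^{-2}\sim R^{-2}\sim2\log\frac1{1-\alpha}$. For t rows, both $r$ and $R$ are of order $(1-\alpha)^{1/k}$. This gives the last two statements. □

## 5 Conclusion

The fixed copula in the existence theorem of [16] cannot be replaced by copulas whose densities are uniformly close to a fixed one, however high the confidence level. In the planar model, such a dependence can make nonexistence generic among concave games with binding constraints. For payoffs of the form (1), Lipschitz continuity of the interaction is the exact modulus that guarantees an equilibrium for most parameters at high levels. With normal rows, an arbitrarily weak dependence is asymptotically as harmful as the worst one.

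The results have two limits. The density of the spiral law is continuous but highly oscillatory, so the example says nothing about jointly elliptical matrices. We also have not proved Theorem 4.1 for smooth payoffs outside the form (1).

## Appendices

### Appendix A: Proof of Lemma 3.1

Choose a real smooth function $k$ with compact support in $(0,\infty)$ such that
$$2\sqrt\pi\,b_0(1-F(t))\,t^2k(\sqrt2\,t)=1\quad\text{for }t\in[t_0,(j+1)t_0].\tag{17}$$
Let $\psi(y)=\arctan y+\frac12\log(1+y^2)$. Then $\psi'(y)=(1+y)/(1+y^2)$, so $-1$ is the only critical point, and $\psi''(-1)=1/2$. Put $\gamma_m=m\psi(-1)+3\pi/4$ and
$$a_{j,m}(v)=m^{-1/2}\,\frac{k(|v|)}{g(v)}\cos\big(m(\arg v+\log|v|)-\gamma_m\big).$$
The ratio $k/g$ is bounded and the cosine has mean zero on centered circles. This proves Property 1.

Let $\theta=\arg x$ and $t=1/|x|\ge t_0$. Rotate by $\theta$ and write the integration variable as $(s,sy)$. This gives
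$$W[a_{j,m}](x)=b_0(1-F(t))\,m^{-1/2}\operatorname{Re}\big(e^{\mathrm i(m\theta-\gamma_m)}I_m(t)\big),$$
where
$$I_m(t)=\int_t^\infty s^{1+\mathrm im}L_m(s)\,ds,\qquad L_m(s)=\int_{\mathbb R}k\big(s\sqrt{1+y^2}\big)e^{\mathrm im\psi(y)}\,dy.$$
The functions $L_m$ are smooth and vanish beyond the upper end of the support of $k$. On $[t_0,\infty)$, they and their first two derivatives are bounded uniformly in $m$. By Proposition 2.3,
$$L_m(s)=2\sqrt{\pi/m}\;e^{\mathrm i(m\psi(-1)+\pi/4)}\,k(\sqrt2\,s)+O(m^{-3/2})$$
uniformly for $s\ge t_0$. Two integrations by parts give
$$I_m(t)=-\frac{t^{2+\mathrm im}L_m(t)}{2+\mathrm im}+O(m^{-2})=2\sqrt\pi\,m^{-3/2}e^{\mathrm i\gamma_m}\,t^{2+\mathrm im}\,k(\sqrt2\,t)+O(m^{-2}).$$
Since $\theta+\log t=\sigma(x)$, Property 3 follows from (17). Both $m|I_m(t)|$ and $|I_m'(t)|=t|L_m(t)|$ are $O(m^{-1/2})$, and both vanish for $t$ beyond a fixed bound. This proves Property 2. □

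### Appendix B: Proof of Lemma 3.2

The curves $\partial A_\alpha$, $\alpha\in[1/2,\bar\alpha]$, lie in a compact subset of $\operatorname{int}\mathbb D\setminus\{0\}$. A fixed neighbourhood of this set lies in $\mathbb D_j$ for large $j$. The constants below do not depend on $j$ or $\alpha$.

A $j$-arc has length $O(1/m_j)$, so $\nabla P_{j-1}$ varies on it by $O(M_j/m_j)$. We also have $|\nabla W_j|\le\varepsilon_j/j$ and, by (6), $|\nabla(P-P_j)|\le m_j^{-2}$. All three quantities are $O(\varepsilon_j/j)$. Since $\nu=-\nabla P/|\nabla P|$ and $|\nabla P|$ is bounded below, the first assertion follows.

Let $x\in Z^\beta_\alpha$ and $\tau=\tau(x)$. Choose $h$ with $m_jh\langle\nabla\sigma(x),\tau\rangle=\pi$. Then $h=O(1/m_j)$, and
$$m_j\sigma(x\pm h\tau)=m_j\sigma(x)\pm\pi+O(1/m_j).$$
Write $\Delta f=f(x+h\tau)+f(x-h\tau)-2f(x)$. By (4), the definition of $M_j$, and (6),
$$m_j^2\,\Delta W_j=-4M_j\cos(m_j\sigma(x))+O(1+M_j/m_j),$$
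$$m_j^2\,\Delta P_{j-1}=O(M_j/j),\qquad m_j^2\,\Delta(P-P_j)=O(1).$$
On the other hand, $x\in Z^\beta_\alpha$ gives $m_j^2\Delta P\le2\beta m_j^2h^2=O(1)$. Since $M_j\ge j$ and $m_j\ge j$, we obtain $\cos(m_j\sigma(x))\ge-O(1/j)$. This is at least $-1/2$ for large $j$, which proves the second assertion.

For every large $j$, the set $\sigma(Z^\beta_\alpha)$ therefore omits a third of every interval of length $2\pi/m_j$. It has no Lebesgue density point, so it is null. Hence $Z^\beta_\alpha$ has length zero. □

### Appendix C: Proof of Lemma 3.3

Let $q$ be the law of the values of $f_2$, and put $y_I=q(f_1^{-1}(I))$. Then $\sum_Iy_I=1$. Given $f_1$, the probability that there is no pair is $\prod_I(1-y_I)$. Separating the terms with $J=J'$, we get
$$\mathbb E\sum_Iy_I^2=\sum_{J,J'}q(J)q(J')\,\mathbb P\big(f_1(J)=f_1(J')\big)\le\frac18+\frac18.$$
So $\sum_Iy_I^2\le1/2$ with probability at least $1/2$. On this event every $y_I$ is at most $3/4$, and hence $1-y_I\ge e^{-2y_I}$. The required probability is at least $e^{-2}/2>1/15$. □
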